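\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\qed}{\hfill$\square$\medskip}

\title{Exact minimax risk of functional linear regression\\ with partially observed curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study estimation of the slope function in the functional linear model when each curve is seen only on a random subset of its domain. The available error bound for this problem contains a reconstruction term that need not tend to zero. We first remove that term. We then determine the local asymptotic minimax risk, constant included, for Gaussian curves whose unknown covariance has polynomially decaying eigenvalues. One estimator attains this risk without knowledge of the smoothness of the slope, the eigenfunctions, or the law of the observed set. For a class of processes containing Brownian motion, the risk is given by Pinsker's formula with the error variance multiplied by an explicit factor. This factor measures exactly what is lost by discarding incomplete curves, and it can be finite even when no curve is complete.
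\end{abstract}

\noindent{\bf Keywords:} Functional linear model; Partially observed functional data; Pinsker constant; Adaptive estimation; Efficiency.

\section{Introduction}

Curves recorded by monitors or scanners often have stretches on which nothing was measured. When they serve as predictors in a functional linear model (FLM), one wants to know how accurately the slope can be estimated and how much the incomplete curves contribute. For complete curves, accuracy is well understood. Estimation by functional principal component analysis (FPCA) was studied in \cite{cardot}, and the minimax rate was found in \cite{hh}. Meister \cite{meister} obtained the exact constant, of the type discovered by Pinsker \cite{pinsker}. For curves measured with noise at points scattered over the whole domain, minimax rates were recently established in \cite{yy1,yy2}.

Less is known when whole segments are missing. Moment estimation and reconstruction of the missing segments are treated in \cite{kraus,kl}, classification in \cite{ks}, and prediction from reconstructed curves in \cite{crambes}. The closest work is that of Wang, Lai, Jiang, Kong and Zhang \cite{wang}, who regress the response on reconstructed principal component scores. Their Theorem 3.1 bounds the squared $L^2$ error of the slope. That bound contains the reconstruction error of a single curve, so in general it does not imply consistency. The advantage of their method over deleting incomplete curves is shown by simulation.

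For vector covariates with missing entries, efficiency theory goes back to \cite{rrz}. Minimax rates in growing dimension are given in \cite{rb} for well-conditioned covariance matrices, and \cite{efro} gives sharp constants for nonparametric regression on a scalar predictor that may be missing. These results do not cover an unknown compact covariance operator. To our knowledge, no exact constant has been obtained for the FLM with partially observed curves.

This paper makes three contributions. First, under a subset of the assumptions of \cite{wang}, we remove two of the four terms of their bound and reduce a third. This step is elementary. Second, and mainly, we find the exact local minimax risk for Gaussian data and attain it adaptively. No eigenvalue spacing is required. Third, for a class of rough processes we evaluate the constant in closed form. It shows that deletion is strictly suboptimal, and that complete curves are not needed for the complete-data rate.

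Several tools are borrowed. Estimating a covariance by generalized least squares with pilot weights is due to Anderson \cite{anderson}, and inverting an averaged projection is standard in missing data theory \cite{rrz}. The description of minimax risks over ellipsoids through least favourable prior covariances appears in \cite{pilz,pwx}. Local Pinsker bounds go back to \cite{golubev}, and their proof by the van Trees inequality to \cite{bl}. We compare operators in a normalized Hilbert--Schmidt norm, as is done for Toeplitz matrices \cite{gray}. The new work lies in identifying the information carried by incomplete curves, learning it at the frequencies that determine the risk, and building a least favourable family in which covariance and slope move together.

Section 2 sets up the model. Section 3 gives the estimators and the general theorems, Section 4 the explicit constant and examples, and Section 5 a discussion. All proofs are in the Appendix.

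\section{Functional Linear Model}

Let $(X_i,Y_i,O_i)$, $i=1,\dots,n$, be independent copies of $(X,Y,O)$, where
\begin{equation}\label{model}
Y=\alpha+\int_0^1\gamma(t)X(t)\,dt+\epsilon .
\end{equation}
Here $\gamma\in L^2=L^2[0,1]$, and $X$ has mean $\mu$ and injective covariance operator $C$. The error $\epsilon$ is independent of $X$, with mean zero and variance $\sigma^2$. The random set $O\subseteq[0,1]$ is independent of $(X,Y)$ and has a fixed unknown law. We observe $Y_i$, $O_i$ and the restriction of $X_i$ to $O_i$.

We write $O(t)$ for the indicator of $O$, and $L^2(O)$ for the functions vanishing outside $O$. For operators, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the operator, Hilbert--Schmidt and trace norms, $\preceq$ is the order of quadratic forms, and $(f\otimes g)h=\ip gh f$.

Let $(\lambda_j,\phi_j)$ be the eigenpairs of $C$ in decreasing order, and let $\delta_j$ be the distance from $\lambda_j$ to the other eigenvalues. With $m$ components and a ridge parameter $\varrho$ satisfying $n\varrho^3\to0$, Theorem 3.1 of \cite{wang} states that the squared error is
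\begin{equation}\label{old}
O_p\Big(\frac m{n\varrho^2}+\frac1n\sum_{j\le m}\delta_j^{-2}+\sum_{j\ge m}\ip{\gamma}{\phi_j}^2+\upsilon\Big).
\end{equation}
The first term is of larger order than $mn^{-1/3}$. The term $\upsilon$ is the total prediction variance of the first $m$ scores of an incomplete curve, and it increases with $m$. For Brownian motion observed on $[0,t]$, that variance tends to $(1-t)^2/2$.

\section{Estimation Methods}

The slope depends only on the second moments of $(Y,X)$, so individual curves need not be reconstructed. Section 3.1 estimates these moments by simple averages. Section 3.2 uses the averages as a pilot for an efficient procedure.

\subsection{Partially Observed Functional Data with Finite Fourth Moments}

As in \cite{kraus}, average over the curves available at each point or pair of points. With $0/0=0$, put
\begin{gather*}
\tilde\mu(t)=\frac{\sum_iO_i(t)X_i(t)}{\sum_iO_i(t)},\qquad
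\tilde g(t)=\frac{\sum_iO_i(t)Y_iX_i(t)}{\sum_iO_i(t)}-\bar Y\tilde\mu(t),\\
\tilde c(t,t')=\frac{\sum_iO_i(t)O_i(t')X_i(t)X_i(t')}{\sum_iO_i(t)O_i(t')}-\tilde\mu(t)\tilde\mu(t').
\end{gather*}
Let $\tilde C$ be the positive part of the operator with kernel $\tilde c$, with eigenpairs $(\tilde\lambda_j,\tilde\phi_j)$. Set $\tilde\gamma_m=\sum_{j\le m}\tilde\lambda_j^{-1}\ip{\tilde g}{\tilde\phi_j}\tilde\phi_j$. We assume:

\smallskip
(A1) $\inf_{t,t'}\PP(t,t'\in O)>0$.

(A2) $\E\|X\|^4<\infty$ and $n(\lambda_m-\lambda_{m+1})^2\to\infty$.

\begin{Theo}\label{t1}
Under (A1) and (A2),
\[
\|\tilde\gamma_m-\gamma\|^2=O_p\Big(\frac1{n(\lambda_m-\lambda_{m+1})^2}+\sum_{j>m}\ip{\gamma}{\phi_j}^2\Big).
\]
\end{Theo}

Both assumptions follow from conditions (A2)--(A4) of \cite{wang}. Compared with \eqref{old}, the first and last terms have disappeared, and at most one summand of the second remains.

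\subsection{Partially Observed Gaussian Functional Data}

The information in an incomplete curve depends on the parameters, so the sharp formulation is local. Fix a reference point $(C_0,\gamma_0,\sigma_0)$ with $C_0$ injective and $\sigma_0>0$, and fix constants $r,R,R_1>0$. From now on $(\lambda_j,\phi_j)$ are the eigenpairs of $C_0$. For $0<\eta<1$, let $\Theta(\eta)$ consist of the models \eqref{model} with Gaussian $X$ and $\epsilon$ such that
\begin{gather*}
\gamma=C^rh\ \text{ with }\|h\|\le R,\qquad (1-\eta)C_0\preceq C\preceq(1+\eta)C_0,\\
\|\gamma-\gamma_0\|\le\eta,\qquad|\sigma-\sigma_0|\le\eta,\qquad|\alpha|+\|\mu\|\le R_1 .
\end{gather*}
The eigenfunctions vary over this class.

Let $\HH=\mathbb R\oplus L^2$, $\HH_O=\mathbb R\oplus L^2(O)$ and $e=(1,0)$. We regard $L^2$ as a subspace of $\HH$, and extend operators on subspaces by zero when needed. Define
\[
F(y,f)=\big(\sigma_0y,\ C_0^{1/2}(f+y\gamma_0)\big).
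\]
At the reference point, $\|F(y,f)\|^2=\var(yY+\ip fX)$, and $e$ represents $\epsilon/\sigma_0$. Let $P_O$ and $Q_O$ be the orthogonal projections onto the closures of $F\HH_O$ and $C_0^{1/2}L^2(O)$. They represent conditioning on $(Y,X_O)$ and on $X_O$, and
\begin{equation}\label{PQ}
P_O=Q_O+\frac{w_O\otimes w_O}{\|w_O\|^2},\qquad w_O=\big(\sigma_0,\ (I-Q_O)C_0^{1/2}\gamma_0\big).
\end{equation}
On the Hilbert space of symmetric Hilbert--Schmidt operators $S$ on $\HH$, put $\cA S=\E[P_OSP_O]$. The map $\cJ f=(e\otimes f+f\otimes e)/\sqrt2$ embeds $L^2$ isometrically in that space. The operator
\[
\Gamma=\sigma_0^2\,\cJ^*\cA^{-1}\cJ
\]
takes the place of the error variance. It equals $\sigma_0^2I$ when all curves are complete.

Write $B:G=B(B+G)^{-1}G$ for the parallel sum. With $\gamma_0=C_0^rh_0$ and $R_0^2=R^2-\|h_0\|^2$, define
\begin{equation}\label{Rn}
\cR_n=\sup\Big\{\frac1n\tr\big[C_0^{-1}(B:\Gamma)\big]\ :\ B\succeq0,\ \tr(C_0^{-2r-1}B)\le nR_0^2\Big\},
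\end{equation}
where $B$ has finitely many nonzero entries in the basis $(\phi_j)$.

The estimator uses none of these quantities. Let $\ell=\log n$, $\rho=\ell^2n^{-1/2}$ and $\tau_0=\rho\ell$. Split the sample into parts $I_1,I_2,I_3$ with $|I_1|=|I_3|=n_0=\lceil n/\ell\rceil$.

\smallskip
Step 1 (pilot). From $I_1$ compute $\bar Y,\tilde\mu,\tilde g,\tilde C$ and the sample variance $\tilde s_Y^2$ of the responses. Let $D=\tilde C+\rho I$, and let $V_\tau$ be the spectral projection of $D$ for $[\tau,\infty)$. Put
\[
\tilde\gamma=D^{-1}V_{1/\ell}\,\tilde g,\qquad
\tilde\sigma^2=\max\{\tilde s_Y^2-\ip{\tilde g}{\tilde\gamma},1/\ell\},\qquad
\tilde F(y,f)=\big(\tilde\sigma y,\ D^{1/2}(f+y\tilde\gamma)\big).
\]

Step 2 (weighted moments). Let $\tilde P_O$ project onto $\tilde F\HH_O$, and put $\tilde P_i=\tilde P_{O_i}$ and
\[
z_i=\Big(\tilde\sigma^{-1}\{Y_i-\bar Y-\ip{\tilde\gamma}{X_i-\tilde\mu}\},\ D^{-1/2}(X_i-\tilde\mu)\Big).
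\]
The vector $\tilde P_iz_i$ is observable, because $\ip{\tilde F(y,f)}{z_i}=y(Y_i-\bar Y)+\ip f{X_i-\tilde\mu}$. Define
\[
\hat\cA S=\frac1{|I_2|}\sum_{i\in I_2}\tilde P_iS\tilde P_i,\qquad
\hat S=\hat\cA^{-1}\Big(\frac1{|I_2|}\sum_{i\in I_2}\tilde P_iz_i\otimes\tilde P_iz_i\Big),\qquad
\hat\Gamma=\tilde\sigma^2\cJ^*\hat\cA^{-1}\cJ .
\]
Define $\check\cA$ and $\check S$ in the same way from $I_3$.

Step 3 (shrinkage). Let $\tau$ range over $\{2^k\tau_0:k\ge0\}\cap(0,1/\ell]$, and let $r',R'$ range over $\{k/\ell^2:1\le k\le\ell^3\}$, with $k$ an integer. On the finite-dimensional space $\ran V_\tau$, put
\[
\hat b=\tilde\sigma V_\tau\hat Se,\qquad \hat M=V_\tau\hat SV_\tau,\qquad\hat\Gamma_\tau=V_\tau\hat\Gamma V_\tau .
\]
Let $\hat B$ solve the concave program \eqref{Rn} on this space, with $(D,\hat\Gamma_\tau,r',R')$ in place of $(C_0,\Gamma,r,R_0)$. With $L=\hat B(\hat B+\hat\Gamma_\tau)^{-1}$, form the candidate
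\[
\hat\gamma_{\tau,r',R'}=\tilde\gamma+D^{-1/2}(I-L+L\hat M)^{-1}L\hat b ,
\]
and discard it if the inverse does not exist.

Step 4 (selection). Form $\check b$ and $\check M$ from $\check S$ with $\tau=\tau_0$, and put $\check\gamma=\tilde\gamma+D^{-1/2}\check M^{-1}\check b$. Select the candidate minimizing
\[
\|\hat\gamma_{\tau,r',R'}-\check\gamma\|^2+\ell^4/(n\tau).
\]
Let $\hat\gamma$ be its projection onto the ball of radius $\ell$. If the procedure is undefined, set $\hat\gamma=0$.

\smallskip
We use the following conditions.

\smallskip
(B1) $\lambda_j\asymp j^{-a}$ with $a>1$, $\gamma_0=C_0^rh_0$ with $\|h_0\|<R$, and $s:=ar>(a-1)/2$.

(B2) There are bounded functions $\chi_1,\dots,\chi_q$ with sum one and a constant $c$ such that $\|C_0^{1/2}(\chi_kf)\|\le c\|C_0^{1/2}f\|$ for all $k$ and $f$. For all $k,k'$, the probability $p_{kk'}$ that $\chi_k$ and $\chi_{k'}$ both vanish outside $O$ is positive.

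(B3) With $d_j(x)=\inf_{f\in L^2(O)}\{\|Q_O\phi_j-C_0^{1/2}f\|^2+x\|f\|^2\}$, almost surely
\[
\lim_{\zeta\downarrow0}\limsup_{m\to\infty}\frac1m\sum_{j\le m}d_j(\zeta\lambda_m)=0 .
\]

The smoothness restriction in (B1) is milder than that of \cite{hh}, which corresponds to $s>(a+1)/2$.

Condition (B2) holds with $q=1$, for every $C_0$, whenever $p:=\PP(O=[0,1])>0$. This is the case in \cite{wang}, where $O$ is an interval and the pair of points $0,1$ is covered with positive probability. Taking $q>1$ allows $p=0$.

Condition (B3) says that ridge regression recovers most of the \emph{predictable} part of the scores. The unpredictable part may be large. It follows from the Picard condition (A7) of \cite{wang}, under which the blocks of $C_0$ satisfy $C_{OO^c}=C_{OO}H$ for a Hilbert--Schmidt operator $H$. Indeed, $f=\lambda_j^{-1/2}(\phi_{jO}+H\phi_{jO^c})$ then satisfies $C_0^{1/2}f=Q_O\phi_j$, so $d_j(\zeta\lambda_m)\le\zeta(1+\|H\|)^2$ for $j\le m$. Section 4 shows that (B3) also holds for Brownian motion, whose reconstruction involves point evaluations and so violates the Picard condition (see \cite{kl}).

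\begin{Theo}\label{t2}
Under (B1)--(B3), $\cR_n\asymp n^{-2s/(2s+a+1)}$, and the following hold.

a) The estimator of Steps 1--4 satisfies
\[
\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \cR_n^{-1}\sup_{\Theta(\eta)}\E\|\hat\gamma-\gamma\|^2\le1 .
\]

b) For every $\eta\in(0,1)$,
\[
\liminf_{n\to\infty}\ \cR_n^{-1}\inf_{\bar\gamma}\sup_{\Theta(\eta)}\E\|\bar\gamma-\gamma\|^2\ge1 ,
\]
where the infimum is over all estimators, including those that know $\Theta(\eta)$ and the law of $O$.
\end{Theo}

The rate is the same as for complete curves. The missing segments affect only the constant, through $\Gamma$. The same estimator is optimal at every reference point and for every $(r,R)$ satisfying the conditions.

\section{Explicit Constants and Examples}

The program \eqref{Rn} can be solved when the fine fluctuations of $X$ on disjoint intervals are nearly uncorrelated. Let $\mathcal D$ be the set of smooth functions on $[0,1]$ that are constant near each endpoint. We identify a function with the operator of multiplication by it.

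\smallskip
(C1) $\lambda_j\sim\kappa j^{-a}$, $\sup_j\|\phi_j\|_\infty<\infty$, and $\int f\phi_j^2\to\int f$ for all bounded $f$.

(C2) For $\chi\in\mathcal D$, the operator $T_\chi=C_0^{1/2}\chi C_0^{-1/2}$ has a bounded extension, and $T_\chi-\chi$ is compact.

(C3) $O$ is a finite union of intervals. Every pair of points lies, with positive probability, in the interior of $O$ relative to $[0,1]$.

\smallskip
Define
\[
A_t=\E[O(t)P_O],\qquad v(t)=\ip e{A_t^{-1}e},\qquad\bar v=\int_0^1v(t)\,dt .
\]

\begin{Theo}\label{t3}
Under (B1) and (C1)--(C3), conditions (B2) and (B3) hold, and
\[
\cR_n\sim\frac1{a+1}\Big\{(2s+a+1)\kappa^{2r}R_0^2\Big\}^{\frac{a+1}{2s+a+1}}
\Big\{\frac{s\,\sigma_0^2\,\bar v}{(s+a+1)\kappa n}\Big\}^{\frac{2s}{2s+a+1}} .
\]
Conditions (C1) and (C2) hold if $\lambda_j\sim\kappa j^{-a}$ and $(\phi_j)$ is one of the normalized bases $\sin((j-\frac12)\pi t)$, $\sin(j\pi t)$ or $\cos((j-1)\pi t)$. In particular, they hold for Brownian motion and the Brownian bridge.
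\end{Theo}

Thus $n$ partially observed curves are asymptotically worth $n/\bar v$ complete ones.

Suppose $p>0$. Erasing every incomplete curve gives $A_t=pI$ and $\bar v=1/p$. If those curves are kept, then $A_t-pI\succeq0$. Moreover $\ip e{(A_t-pI)e}>0$ whenever an incomplete curve covers $t$ with positive probability, because $\ip e{P_Oe}>0$ by \eqref{PQ}. Hence $\bar v<1/p$ as soon as $O$ has length strictly between $0$ and $1$ with positive probability. In that case deletion multiplies the minimax risk by $(p\bar v)^{-2s/(2s+a+1)}>1$.

Write $\pi(t)=\PP(t\in O)$. At $\gamma_0=0$ we have $P_Oe=e$, and so $v(t)=1/\pi(t)$.

\medskip
\noindent\textbf{Example 1 (dropout).} Let $C_0$ be the Brownian covariance and $O=[0,T]$, with $\PP(T=1)=p>0$. The projections $P_u=P_{[0,u]}$ increase to $I$, and $A_t=\pi(t)P_t+\int_{(t,1]}\pi(u)\,dP_u$. By \eqref{PQ},
\[
\beta(u):=\ip e{P_ue}=\frac{\sigma_0^2}{\sigma_0^2+\int_u^1(\int_x^1\gamma_0)^2\,dx}.
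\]
Therefore
\[
v(t)=\frac{\beta(t)}{\pi(t)}+\int_t^1\frac{\beta'(u)}{\pi(u)}\,du,\qquad
\bar v=\int_0^1\frac{\{t\beta(t)\}'}{\pi(t)}\,dt .
\]
The reconstruction variance, which enters \eqref{old} additively, now appears only in the constant. If $\gamma_0=0$ and early dropout times are uniform, then $\bar v=\log(1/p)/(1-p)$. For $p=0.1$ this is about $2.56$, against $10$ for deletion.

\medskip
\noindent\textbf{Example 2 (no complete curves).} Let every curve lack an interval of length $w<1/3$, whose left endpoint is uniform on $[0,1-w]$. Any two points leave a free interval of length at least $1/3$, so (C3) holds. At $\gamma_0=0$,
\[
\bar v=(1-w)\Big\{1+2\log\frac{1-w}{1-2w}\Big\},
\]
which is about $1.36$ for $w=1/4$. Deletion would leave no curves at all.

\section{Discussion}

Under our conditions, the cost of partial observation is a constant factor in the risk, and an adaptive estimator pays no more than is necessary. Theorem \ref{t1} needs only moments, whereas the exact constant relies on Gaussian data and polynomial eigenvalue decay. The logarithmic factors in Steps 1--4 were chosen for the proof, and we make no finite-sample claim for them. We have not treated measurement error, which is the subject of Theorem 3.2 of \cite{wang}, or missingness that depends on the curve. We also do not know the constant when (B3) fails or when $s\le(a-1)/2$.

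\section*{Appendix}

The letter $c$ denotes positive constants that do not depend on $n$, and $n$ is taken large. Put $\bar r=\min(r,1)$ and $\omega_n=n^{-s/(2s+a+1)}$. Except in the proof of Theorem \ref{t1}, $m=\lceil n^{1/(2s+a+1)}\rceil$. By (B1),
\begin{equation}\label{scales}
\omega_n^2\asymp\lambda_m^{2r}\asymp\frac m{n\lambda_m},\qquad
\frac{\rho}{\lambda_m}+\frac{\rho^{\bar r}}{\omega_n}=O(n^{-c}).
\end{equation}

\begin{Lem}[Standard results]\label{known}
a) (Hypercontractivity, \cite[Chapter 5]{janson}.) If $\Xi$ is a Hilbert space valued polynomial of degree at most two in Gaussian variables, then $(\E\|\Xi\|^k)^{1/k}\le(k-1)(\E\|\Xi\|^2)^{1/2}$ for $k\ge2$. Hence $\|\Xi\|\le6\ell(\E\|\Xi\|^2)^{1/2}$ with probability at least $1-n^{-2}$.

b) (\cite{bhatia}.) Let $A,A'\succeq0$. For $0<r\le1$, the function $x^r$ is operator monotone and $\|A^r-A'^r\|\le\|A-A'\|^r$. For $r>1$ and compact $A,A'$, we have $\|A^r-A'^r\|_2\le r\max(\|A\|,\|A'\|)^{r-1}\|A-A'\|_2$.

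c) (van Trees inequality, \cite{gl}.) Consider a smooth model with Euclidean parameter $u$ and Fisher information $\mathcal I(u)$. Let $\varpi$ be a compactly supported prior density with Lipschitz square root, and put $\mathcal I_\varpi=4\int\nabla\sqrt\varpi\otimes\nabla\sqrt\varpi$. The quadratic Bayes risk for an affine function $\gamma_0+Tu$ is at least $\tr\{T(\int\mathcal I\varpi+\mathcal I_\varpi)^{-1}T^*\}$.
\end{Lem}

For $B\succeq0$ and boundedly invertible $G\succeq0$, direct algebra gives
\begin{gather}
B:G=G-G(B+G)^{-1}G=B^{1/2}(I+B^{1/2}G^{-1}B^{1/2})^{-1}B^{1/2},\label{ps1}\\
B:G\preceq(I-L)B(I-L)^*+LGL^*\quad\text{for all }L,\label{ps2}
\end{gather}
with equality in \eqref{ps2} at $L=B(B+G)^{-1}$. So $B:G$ is nonnegative, concave, increasing in each argument, and dominated by both $B$ and $G$. From \eqref{ps1},
\begin{gather}
B:G-B':G=G(B'+G)^{-1}(B-B')(B+G)^{-1}G,\label{ps3}\\
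\|B:G-B:G'\|_1\le\|B\|\,\|B^{1/2}(G^{-1}-G'^{-1})B^{1/2}\|_1.\label{ps4}
\end{gather}

In the following lemmas, (B1)--(B3) hold and the data come from an arbitrary sequence of models in $\Theta(\eta_n)$, with $\eta_n\to0$. Call a subsample \emph{well covered} if, for all $k,k'$, the event in (B2) occurs for at least a fraction $p_{kk'}/2$ of it. Put $\nu=(\nu_Y,\nu_X)=(\E Y-\bar Y,\mu-\tilde\mu)$. Call the pilot \emph{good} if, for a suitably large constant $c$,
\begin{equation}\label{good}
\|\tilde C-C\|_2+\|\tilde g-C\gamma\|+|\tilde s_Y^2-\var Y|+\|\nu\|\le c\,\ell^{3/2}n^{-1/2}=o(\rho).
\end{equation}
Limits are taken along an arbitrary fixed sequence of good pilots, so they are uniform over good pilots.

\begin{Lem}\label{pilot}
With probability $1-O(n^{-2})$, all three subsamples are well covered and the pilot is good. For good pilots and $\tau\ge\tau_0$:

a) $C\preceq D\preceq C+2\rho I$, $\ \|D^r-C^r\|\le c\rho^{\bar r}$, and $D$ lies between $(1\pm o(1))(C_0+\rho I)$.

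b) $\rank V_\tau\le c\tau^{-1/a}$, $\ \tr(DV_\tau)\le c$, $\ \|(I-V_\tau)\phi_j\|^2\le2\tau/\lambda_j$, and $\|(I-V_\tau)\gamma\|\le c(\tau^r+\rho^{\bar r})$.

c) $\|\tilde\gamma-V_{1/\ell}\gamma\|\le c\rho\ell$, $\ \tilde\gamma\to\gamma_0$, $\ \tilde\sigma\to\sigma_0$, and $\|(I-V_{1/\ell})h\|\le R_0+o(1)$.
\end{Lem}

\pf Coverage follows from Hoeffding's inequality. At each point some $\chi_k$ is nonzero, so a well covered pilot has at least $cn_0$ curves at every pair of points. Given the $O_i$, the error of each average is then a Gaussian polynomial of degree at most two with mean squared norm $O(1/n_0)$. Taking the positive part is a metric projection onto a convex cone containing $C$. Lemma \ref{known}a therefore gives \eqref{good}.

Part a) follows from \eqref{good} and Lemma \ref{known}b, using also $\|D^r-\tilde C^r\|\le c\rho$ when $r>1$. For b), note that $V_\tau DV_\tau\preceq2V_\tau CV_\tau$, that $\lambda_j\phi_j\otimes\phi_j\preceq2D$, and that $\|\gamma-D^rh\|\le c\rho^{\bar r}$.

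The first three claims in c) follow from $\|\tilde g-D\gamma\|\le c\rho$ and b). For the last, $C^rh\to C_0^rh_0$ and $\|C^r-C_0^r\|\to0$, so $h\to h_0$ weakly. By b), $V_{1/\ell}\to I$ strongly. Hence $\liminf\|V_{1/\ell}h\|\ge\|h_0\|$, and Pythagoras' theorem finishes the proof. \qed

Write $\E'$ and $\var'$ for moments given the pilot and all the $O_i$, on the event of Lemma \ref{pilot}.

\begin{Lem}\label{gls}
a) For some $\delta>0$, the operators $\cA$, $A_t$, and (on that event) $\hat\cA$ and $\check\cA$ have spectra in $[\delta,1]$.

b) $\E'\hat S=S:=\E'[z_i\otimes z_i]$, and $\var'\ip A{\hat S}\le(2+o(1))n^{-1}\ip A{\hat\cA^{-1}A}$ uniformly in symmetric Hilbert--Schmidt $A$. The same holds for $\check S$, with $n_0$ and $\check\cA$.
\end{Lem}

\pf a) The upper bounds are clear. Let $X_k(y,f)=(y/q,\chi_kf)$. The map $F$ is injective with dense range, and $\|F(y,f)\|^2\asymp y^2+\|C_0^{1/2}f\|^2$. By (B2), $T_k=FX_kF^{-1}$ extends to a bounded operator. We have $\sum_kT_k=I$, and $P_OT_k=T_k$ when $\chi_k$ vanishes outside $O$. Therefore
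\[
p_{kk'}\|T_k^*AT_{k'}\|_2^2\le c\,\E\|P_OAP_O\|_2^2=c\ip A{\cA A}.
\]
Since $A=\sum_{k,k'}T_k^*AT_{k'}$, this bounds $\cA$ from below. For $A_t$, choose $k$ with $\chi_k(t)\ne0$ and use $p_{kk'}\|T_{k'}^*u\|^2\le c\ip u{A_tu}$. The argument applies to the empirical operators too, because $\|\tilde F(y,f)\|^2\asymp y^2+\|C_0^{1/2}f\|^2+\rho\|f\|^2$ uniformly in $n$.

b) Unbiasedness follows from the definition of $\hat\cA$. By Lemma \ref{pilot}, $\ip{(y,f)}{z_i}$ differs in root mean square by $o(1)\|(y,f)\|$ from $y\epsilon_i/\sigma+\ip{D^{-1/2}f}{X_i-\mu}$. Since $C\preceq D$, this gives $\|S\|\le1+o(1)$.

For a Gaussian vector $z$ with mean $\bar z$, covariance $\Sigma$ and second moment $S=\Sigma+\bar z\otimes\bar z$,
\[
\var\ip z{A'z}=2\tr(A'\Sigma A'\Sigma)+4\ip{A'\bar z}{\Sigma A'\bar z}\le2\tr(A'SA'S)\le2\|S\|^2\|A'\|_2^2 .
\]
Apply this to $A'=\tilde P_i(\hat\cA^{-1}A)\tilde P_i$. The average of $\|A'\|_2^2$ over $I_2$ is $\ip A{\hat\cA^{-1}A}$, and $|I_2|\sim n$. \qed

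We next compare $\hat\Gamma$ with $\Gamma$ on average over the first $O(m)$ frequencies. Let $\Pi_k$ project onto the span of $e,\phi_1,\dots,\phi_k$. For norm-bounded sequences, write $A_n\simeq A_n'$ if $\|(A_n-A_n')\Pi_{Km}\|_2^2=o(m)$ for every fixed integer $K$. Call a bounded operator $A$ \emph{tame} if
\[
\lim_{K\to\infty}\limsup_{m\to\infty}m^{-1}\|(I-\Pi_{Km})A\Pi_m\|_2^2=0 .
\]
Inserting $I=\Pi_{K'm}+(I-\Pi_{K'm})$ between two factors proves the following two rules.
\begin{itemize}
\item Tame operators form a norm-closed algebra, which contains the compact operators.
\item If $A_n\simeq A$, $B_n\simeq B$ and $B$ is tame, then $A_nB_n\simeq AB$.
\end{itemize}
By polynomial approximation, $A_n\simeq A$ with $A$ tame implies $A_n^{-1}\simeq A^{-1}$ for self-adjoint operators with spectra in a fixed compact subset of $(0,\infty)$. These rules also hold with $o_p(m)$ in place of $o(m)$. For uniformly bounded random operators, almost sure tameness and almost sure $\simeq$ pass to expectations, by Jensen's inequality and Fatou's lemma.

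\begin{Lem}\label{info}
a) $\Gamma$ and $\Gamma^{-1}$ are tame.

b) With $S_j=\cA^{-1}\cJ\Gamma^{-1}\phi_j$,
\[
\lim_{K\to\infty}\limsup_{m\to\infty}m^{-1}\sum_{j\le m}\|S_j-\Pi_{Km}S_j\Pi_{Km}\|_2^2=0 .
\]

c) $\hat\Gamma\simeq\Gamma$ in probability.
\end{Lem}

\pf a) For $f\in L^2(O)$ we have $\|(I-\Pi_{Km})C_0^{1/2}f\|^2\le\lambda_{Km}\|f\|^2$. Hence $\|(I-\Pi_{Km})Q_O\phi_j\|^2\le2d_j(\lambda_{Km})$. By (B3) and \eqref{PQ}, $Q_O$ and $P_O$ are almost surely tame.

Let $W=P_{O_1}\cdots P_{O_k}$. Then
\begin{equation}\label{word}
\cA^k\cJ f=2^{-1/2}\E[We\otimes Wf+Wf\otimes We],\qquad\cJ^*\cA^k\cJ=\E\Psi(W),
\end{equation}
where $\Psi(W)$ is the operator on $L^2$ defined by
\[
\ip g{\Psi(W)f}=\ip e{We}\ip g{Wf}+\ip g{We}\ip e{Wf}.
\]
The second term has rank at most one and norm at most one. So $\cJ^*\cA^k\cJ$ is tame. Approximating $1/x$ uniformly by polynomials shows that $\Gamma$ is tame, and then that $\Gamma^{-1}$ is tame.

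b) By the same approximation we may replace $\cA^{-1}$ by $\cA^k$. By \eqref{word}, the $j$th summand is then at most
\[
c\,\E\big\{\|(I-\Pi_{Km})We\|^2+\|(I-\Pi_{Km})W\Gamma^{-1}\phi_j\|^2\big\}.
\]
The first term tends to zero, and $W\Gamma^{-1}$ is tame.

c) Fix $O$ satisfying (B3), and write $Q=Q_O$. Let $Q^\rho$ and $\tilde Q$ project onto $(C_0+\rho I)^{1/2}L^2(O)$ and $D^{1/2}L^2(O)$. We pass from $Q$ to $Q^\rho$, and then to $\tilde Q$. First,
\[
\|Q^\rho\phi_j\|^2=\sup_{f\in L^2(O)}\frac{(\lambda_j+\rho)\ip{\phi_j}f^2}{\ip f{(C_0+\rho I)f}}\le\|Q\phi_j\|^2+\frac\rho{\lambda_j}.
\]
Since $\|(C_0+\rho I)^{1/2}-C_0^{1/2}\|\le\sqrt\rho$, the vector $u=Q^\rho Q\phi_j$ is within $b_j=\{2d_j(\rho)\}^{1/2}\le\sqrt2$ of $Q\phi_j$. Consequently
\[
\|Q^\rho\phi_j-u\|^2=\|\phi_j-u\|^2-\|\phi_j-Q^\rho\phi_j\|^2\le2b_j+b_j^2+\rho/\lambda_j .
\]
Thus $\|(Q^\rho-Q)\phi_j\|^2\le c(b_j+\rho/\lambda_j)$. By (B3) and \eqref{scales}, $Q^\rho\simeq Q$. Also $Q^\rho\to Q$ strongly, because $b_j\to0$ for each fixed $j$.

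Next let $U=D^{1/2}(C_0+\rho I)^{-1/2}$. Lemma \ref{pilot}a gives $\|U^*U-I\|\to0$. Monotonicity of the square root gives $\inf_j\ip{\phi_j}{U\phi_j}\ge1-o(1)$. Hence $(U-I)\phi_j$ and $(U^*-I)\phi_j$ tend to zero uniformly in $j$. The operator $UQ^\rho U^*$ has the same range as $\tilde Q$, and its nonzero spectrum is within $o(1)$ of $1$. So $\|\tilde Q-UQ^\rho U^*\|\to0$. It follows that $\tilde Q\simeq Q$ and $\tilde Q\to Q$ strongly.

By \eqref{PQ} and its analogue for $\tilde P_O$, the projection $\tilde P_O$ converges to $P_O$ in both senses. Then $\tilde W=\tilde P_{O_1}\cdots\tilde P_{O_k}$ converges to $W$ in both senses, and $\E\Psi(\tilde W)\simeq\E\Psi(W)$. Finally, $\cJ^*\hat\cA^k\cJ\phi_j$ is a V-statistic of order $k$ with bounded kernel $\Psi(\tilde W)\phi_j$. Its mean squared distance from $\E\Psi(\tilde W)\phi_j$ is $O(1/n)$, uniformly in $j$. So $\cJ^*\hat\cA^k\cJ\simeq\cJ^*\cA^k\cJ$ in probability. Polynomial approximation and Lemma \ref{gls}a complete the proof. \qed

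The next lemma shows that nearly least favourable priors can be taken bounded and supported on frequencies of order $m$.

\begin{Lem}\label{reg}
Let $(\Lambda,G)$ be either $(C_0,\Gamma)$, or $(D,\hat\Gamma_\tau)$ on $\ran V_\tau$ with $\tau\ge\tau_0$. Put $\Phi(B)=n^{-1}\tr[\Lambda^{-1}(B:G)]$. Suppose that $B\succeq0$ is a finite matrix with $\tr(\Lambda^{-2r-1}B)\le2nR^2$. Then $\Phi(B)\le c\omega_n^2$. Moreover, for every $\zeta>0$ there are a constant $K$, independent of $n$ and $B$, and a matrix $B'$ such that
\begin{gather*}
0\preceq B'\preceq K\,\mathbf 1(\lambda_m/K\le\Lambda\le K\lambda_m),\\
\tr(\Lambda^{-2r-1}B')\le\tr(\Lambda^{-2r-1}B),\qquad\Phi(B')\ge\Phi(B)-\zeta\omega_n^2 .
\end{gather*}
\end{Lem}

\pf In both cases $\Lambda$ has at most $cmx^{-1/a}$ eigenvalues above $x\lambda_m$, and $G$ and $G^{-1}$ are bounded uniformly in $n$. Since $B:G\preceq B$, eigenvalues below $\lambda_m/K_0$ contribute at most $cK_0^{-2r}\omega_n^2$ to $\Phi(B)$. Taking $K_0=1$ and using $B:G\preceq G$ for the remaining eigenvalues gives $\Phi(B)\le c\omega_n^2$.

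Let $\Phi_0\le\Phi$ be obtained by replacing $\Lambda^{-1}$ with $\min(\Lambda^{-1},K_0/\lambda_m)$. Then $\Phi(B)-\Phi_0(B)\le cK_0^{-2r}\omega_n^2$. By \eqref{ps3} and $0\preceq B:G\preceq G$,
\[
|\Phi_0(B)-\Phi_0(B')|\le cK_0\,\omega_n^2\,m^{-1}\min\{\rank(B-B'),\ \|B-B'\|_1\}.
\]
Write $B$ in the eigenbasis of $\Lambda$ and modify it three times.
\begin{enumerate}
\item Set to zero the rows and columns belonging to eigenvalues above $K_1\lambda_m$. The change has rank at most $cK_1^{-1/a}m$. The remaining matrix has trace at most $cK_1^{2r+1}m$.
\item Set to zero those belonging to eigenvalues below $\lambda_m/K$. The removed diagonal block has trace at most $cK^{-2r-1}m$. By Cauchy--Schwarz, the change has trace norm at most $c(K_1/K)^{r+1/2}m$.
\item Cap the eigenvalues of the resulting matrix at $K$. The change has rank at most $cK_1^{2r+1}m/K$.
\end{enumerate}
None of these increases $\tr(\Lambda^{-2r-1}B)$. Choose $K_0$, then $K_1$, then $K$ sufficiently large. \qed

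\begin{Lem}\label{compare}
Choose grid points with $\tau\asymp\lambda_m/\ell$, $|r'-r|\le\ell^{-2}$ and $|R'-R_0|\le\ell^{-2}$. The value $\hat\cR$ of the program in Step 3 satisfies $\hat\cR\le c\omega_n^2$ and $\hat\cR\le\cR_n+o_p(\omega_n^2)$.
\end{Lem}

\pf On $\ran V_\tau$ we have $\|D^{r-r'}-I\|\to0$. Hence $\tr(D^{-2r-1}\hat B)\le n(R_0^2+o(1))$, and Lemma \ref{reg} gives the first claim. Fix $\zeta>0$, and let $B$ and $K$ be the matrix and constant obtained from $\hat B$ by that lemma. Note that $\|B\|_1=O(m)$.

Lemma \ref{pilot}b gives $V_\tau\simeq I$. By Lemma \ref{info}, $G_n=\hat\Gamma_\tau+I-V_\tau$ satisfies $G_n^{-1}\simeq\Gamma^{-1}$ in probability. Also $B:\hat\Gamma_\tau=B:G_n$. For every continuous $\psi$ on $[0,\infty]$,
\begin{equation}\label{fc}
\|\psi(D/\lambda_m)-\psi(C_0/\lambda_m)\|\to0 .
\end{equation}
For $\psi(x)=1/(1+x)$ this follows from Lemma \ref{pilot}a and \eqref{scales}. The general case follows by the Weierstrass theorem.

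Take $0\le\psi\le1$ equal to one on $[1/K,K]$ and zero outside $[1/(2K),2K]$. Put $B_0=\psi(C_0/\lambda_m)B\psi(C_0/\lambda_m)$. Applying \eqref{fc} to $\psi$ and to $x^{-2r-1}\psi^2(x)$ gives
\[
\|B_0-B\|_1=o(m),\qquad\tr(C_0^{-2r-1}B_0)\le n(R_0^2+o(1)).
\]
By \eqref{ps3} and \eqref{ps4}, $\|B:G_n-B_0:\Gamma\|_1=o_p(m)$. Here we used that $B_0$ is bounded and supported on the first $O(m)$ eigenfunctions. Applying \eqref{fc} to $\min(1/x,2K)$ now gives
\[
\hat\cR-\zeta\omega_n^2\le n^{-1}\tr[D^{-1}(B:G_n)]=n^{-1}\tr[C_0^{-1}(B_0:\Gamma)]+o_p(\omega_n^2).
\]
A multiple $(1-o(1))B_0$ is feasible in \eqref{Rn}. By concavity, the right side is at most $(1+o(1))\cR_n+o_p(\omega_n^2)$. Since $\zeta$ is arbitrary, the lemma follows. \qed

\noindent\textbf{Proof of Theorem \ref{t1}.} If $N$ is binomial with parameters $(n,\pi)$, then $\E[N^{-1};N>0]+\PP(N=0)\le3/(n\pi)$. Conditioning on the $O_i$ and integrating over $t,t'$ shows that $\|\tilde C-C\|_2$ and $\|\tilde g-C\gamma\|$ are $O_p(n^{-1/2})$.

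Put $\Delta=\lambda_m-\lambda_{m+1}$. Let $\Pi$ and $\tilde\Pi$ project onto the first $m$ eigenfunctions of $C$ and $\tilde C$. With probability tending to one, $\|\tilde C-C\|\le\Delta/2$. Then $\tilde\lambda_m\ge\Delta/2$, and the eigenvalues of $\tilde C$ on $\ran(I-\tilde\Pi)$ are at most $\lambda_m-\Delta/2$. The identity $(\tilde\lambda_k-\lambda_j)\ip{\tilde\phi_k}{\phi_j}=\ip{\tilde\phi_k}{(\tilde C-C)\phi_j}$ yields $\|(I-\tilde\Pi)\Pi\|_2\le2\|\tilde C-C\|_2/\Delta$. The theorem follows from
\[
\tilde\gamma_m-\gamma=\tilde C^{-1}\tilde\Pi(\tilde g-\tilde C\gamma)-(I-\tilde\Pi)\Pi\gamma-(I-\tilde\Pi)(I-\Pi)\gamma .
\]
\qed

\noindent\textbf{Proof of Theorem \ref{t2}: order of $\cR_n$ and part a).} Lemma \ref{reg} gives $\cR_n\le c\omega_n^2$. For the reverse inequality, take $B$ to be a small constant multiple of $\sum_{m/2<j\le m}\phi_j\otimes\phi_j$, and use $\Gamma\succeq\sigma_0^2I$.

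By a diagonal argument, it suffices to bound the risk by $\cR_n+o(\omega_n^2)$ along every sequence of models in $\Theta(\eta_n)$ with $\eta_n\to0$. The final projection in Step 4 does not increase the loss, and bounds it by $c\ell^2$. Events of probability $O(\ell^7n^{-2})$ may therefore be ignored. We work on the event of Lemma \ref{pilot}.

\emph{The estimating equation.} For any grid value $\tau$, write $V=V_\tau$, $x=V\gamma-\tilde\gamma$ and $\theta=D^{1/2}x$. Then $\|\theta\|\to0$. By Lemma \ref{gls}b,
\[
M:=\E'\hat M=VD^{-1/2}(C+\nu_X\otimes\nu_X)D^{-1/2}V,\qquad\hat b-\hat M\theta=\beta+\xi,
\]
where $\xi=V(\hat S-S)(\tilde\sigma e-\theta)$ is conditionally centred and
\[
\beta=D^{-1/2}V\big\{(C-D)(I-V)\gamma+(\nu_Y-\ip{V\gamma}{\nu_X})\nu_X\big\}.
\]
On $\ran V$, Lemma \ref{pilot} gives
\begin{equation}\label{bias}
\|M-I\|\le\frac{c\rho}\tau,\qquad\|(M-I)D^{1/2}\|\le\frac{c\rho}{\sqrt\tau},\qquad\|\beta\|\le\frac{c\rho}{\sqrt\tau}(\tau^r+\rho^{\bar r}).
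\end{equation}
For $f\in\ran V$,
\[
\ip f\xi=\big\langle 2^{-1/2}\tilde\sigma\cJ f-\tfrac12(f\otimes\theta+\theta\otimes f),\ \hat S-S\big\rangle .
\]
Since $\|\theta\|\to0$ and $\hat\Gamma\succeq\tilde\sigma^2I$, Lemma \ref{gls} yields
\begin{equation}\label{noise}
\E'[\xi\otimes\xi]\preceq(1+o(1))\,\hat\Gamma_\tau/n .
\end{equation}

\emph{One good candidate.} Let $\gamma^*$ be the candidate indexed as in Lemma \ref{compare}, with cutoff $\tau=\tau^*$. Put $H=D^{-1/2}(I-L)D^{1/2}$. By \eqref{ps3}, the derivative of $B:\hat\Gamma_\tau$ at $\hat B$ in a direction $B'$ is $(I-L)B'(I-L)^*$. So $\hat B$ also maximizes the linear function $\tr[D^{-1}(I-L)B(I-L)^*]$ over the feasible set. Compare it with $B=n\,(D^{r'+1/2}f)\otimes(D^{r'+1/2}f)$ for $\|f\|\le R'$, and use the equality case of \eqref{ps2}. This gives
\begin{equation}\label{saddle}
R'^2\|HD^{r'}\|^2+n^{-1}\tr(D^{-1}L\hat\Gamma_\tau L^*)\le\hat\cR\le c\omega_n^2 .
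\end{equation}
In particular, $\|H\|\le c\omega_n\tau^{-r}\le c\ell^r$. Also $\|L\|\le c$, since $I-L=\hat\Gamma_\tau(\hat B+\hat\Gamma_\tau)^{-1}$.

Let $\Delta=D^{-1/2}L(\hat M-I)D^{1/2}$. Lemma \ref{gls}b gives $\E'\|(\hat M-M)D^{1/2}\|_2^2\le c\,\rank(V)\tr(DV)/n$. By \eqref{bias} and Lemma \ref{known}a, with probability at least $1-n^{-2}$,
\[
\|\Delta\|\le c(\rho/\tau+\ell^2\omega_n)=o(1).
\]
Then $\gamma^*$ is well defined, and
\begin{equation}\label{err}
(I+\Delta)(\gamma^*-V\gamma)=D^{-1/2}L\xi+D^{-1/2}L\beta-Hx .
\end{equation}
By \eqref{bias}, the middle term is $o(\omega_n)$. By Lemma \ref{pilot}, $x$ is within $c\ell\rho^{\bar r}$ of $D^r(V-V_{1/\ell})h$, and $\|(V-V_{1/\ell})h\|\le R_0+o(1)$. Hence
\[
\|Hx\|\le R'\|HD^{r'}\|+o(\omega_n).
\]
By \eqref{noise} and \eqref{saddle}, the right side of \eqref{err} has conditional second moment at most $\hat\cR+o(\omega_n^2)$. Moreover $\|(I-V)\gamma\|=o(\omega_n)$. Lemma \ref{compare} and bounded convergence show that, outside the ignored events, $\gamma^*$ has expected loss at most $\cR_n+o(\omega_n^2)$.

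\emph{Selection.} Condition also on $I_2$. Let $M,\beta,\check\xi$ now refer to $I_3$ and the cutoff $\tau_0$, and put $N=\rank V_{\tau_0}\le cn^{1/(2a)}$. Fix $f\in\ran V_\tau$ with $\tau\ge\tau_0$, and let $g=M^{-1}D^{-1/2}f$. By Lemmas \ref{known}a and \ref{gls}, with probability $1-O(n^{-2})$,
\begin{gather*}
\|\check M-M\|_2\le c\ell N/\sqrt{n_0}=o(1),\qquad\|\check\xi\|\le c\ell\sqrt{N/n_0},\\
|\ip g{\check\xi}|\le c\ell\|g\|/\sqrt{n_0},\qquad\|(\check M-M)g\|\le c\ell\|g\|\sqrt{N/n_0}.
\end{gather*}
We have
\[
\ip f{\check\gamma-\gamma}=\ip g{\check\xi}-\ip{(\check M-M)g}{\check M^{-1}\check\xi}+\ip{D^{-1/2}f}{\check M^{-1}\beta}.
\]
Since $a>1$, these bounds and \eqref{bias} give $|\ip f{\check\gamma-\gamma}|\le c\|f\|\{\ell^{3/2}(n\tau)^{-1/2}+\tau_0^{\bar r}\}$. Hence
\begin{equation}\label{val}
2|\ip f{\check\gamma-\gamma}|\le\frac c\ell\|f\|^2+\frac{\ell^4}{n\tau}+\ell\tau_0^{2\bar r}.
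\end{equation}
Apply \eqref{val} simultaneously to the $O(\ell^7)$ differences between a candidate and $\gamma^*$, each with the smaller of the two cutoffs. The selected candidate $\gamma^\circ$, with cutoff $\tau^\circ$, satisfies
\begin{align*}
\|\gamma^\circ-\gamma\|^2
&\le\|\gamma^*-\gamma\|^2+2\ip{\gamma^\circ-\gamma^*}{\check\gamma-\gamma}+\frac{\ell^4}{n\tau^*}-\frac{\ell^4}{n\tau^\circ}\\
&\le\|\gamma^*-\gamma\|^2+\frac c\ell\|\gamma^\circ-\gamma^*\|^2+\frac{2\ell^4}{n\tau^*}+\ell\tau_0^{2\bar r}.
\end{align*}
The last two terms are $o(\omega_n^2)$ by \eqref{scales}. Thus $\|\gamma^\circ-\gamma\|^2\le(1+o(1))\|\gamma^*-\gamma\|^2+o(\omega_n^2)$, which proves a). \qed

\noindent\textbf{Proof of Theorem \ref{t2}: part b).} Fix $\zeta\in(0,1)$. By Lemma \ref{reg} and concavity, there are a constant $K$ and matrices $B=B_n$ such that, with $\Pi=\mathbf 1(\lambda_m/K\le C_0\le K\lambda_m)$,
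\[
0\preceq B\preceq K\Pi,\qquad\tr(C_0^{-2r-1}B)\le n(1-\zeta)^2R_0^2,\qquad\Phi(B)\ge\cR_n-c\zeta\omega_n^2 .
\]
Here $c$ does not depend on $\zeta$. Constants in the $O(\cdot)$ terms below may depend on $\zeta$.

\emph{The submodel.} Put $\cL=\sqrt2\,\sigma_0\cA^{-1}\cJ\Gamma^{-1}$. Then $\frac12\cL^*\cA\cL=\Gamma^{-1}$, and the $L^2$ component of $(\cL\theta)e$ is $\theta/\sigma_0$. Let $\cL_N\theta=\Pi_N(\cL\theta)\Pi_N$ with $N=K'm$, and let $J=\frac12\cL_N^*\cA\cL_N$. By Lemma \ref{info}b, we can fix $K'$ so large that $\Pi\preceq\Pi_N$ and
\begin{equation}\label{Japprox}
\|\Pi(J-\Gamma^{-1})\Pi\|_1\le\|(\cL-\cL_N)\Pi\|_2\,\|\cL\Pi\|_2\le\zeta K^{-3}m .
\end{equation}
For $u\in\ran\Pi$, put $\theta=n^{-1/2}B^{1/2}u$. Let $b_u\in\mathbb R$ and $H_u$ be the diagonal blocks of $\cL_N\theta$ in $\mathbb R\oplus L^2$. Consider the model with $\alpha=0$, $\mu=0$ and
\[
\gamma_u=\gamma_0+C_0^{-1/2}\theta,\qquad C_u=C_0^{1/2}(I+H_u)C_0^{1/2},\qquad\sigma_u^2=\sigma_0^2(1+b_u).
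\]
If $F(y,f)=(y',f')$, the variance of $yY+\ip fX$ in this model is
\[
(1+b_u)y'^2+\big\langle f'+y'\theta/\sigma_0,\ (I+H_u)(f'+y'\theta/\sigma_0)\big\rangle .
\]
So $(Y,X)$ has covariance $F^*(I+S_u)F$, where $S_u=\Pi_NS_u\Pi_N$ equals $\cL_N\theta$ plus terms of degrees two and three in $\theta$. The corresponding multilinear maps are bounded in Hilbert--Schmidt norm uniformly in $n$.

\emph{The prior.} First let $u$ be standard normal on $\ran\Pi$, with density $\varphi$. We record three facts.
\begin{itemize}
\item $\E\|u\|^2=O(m)$.
\item The function $u\mapsto\|C_0^{-r-1/2}\theta\|$ has second moment at most $(1-\zeta)^2R_0^2$ and Lipschitz constant $O(m^{-1/2})$.
\item Each entry of $H_u$ has variance $O(1/n)$, so $\E\|C_u-C_0\|_2^2=O(n^{-1}(\tr C_0)^2)$. The Lipschitz constant of $u\mapsto\|C_u-C_0\|_2$ is $O(n^{-1/2})$.
\end{itemize}
By Markov's inequality and Gaussian concentration, the set
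\[
\mathcal G=\big\{\|u\|\le\ell\sqrt m,\quad\|C_0^{-r-1/2}\theta\|\le(1-\zeta/2)R_0,\quad\|C_u-C_0\|_2\le\ell n^{-1/2}\big\}
\]
has probability tending to one. Take the prior $\varpi\propto\varphi\vartheta^2$, where $\vartheta(u)=(1-\mathrm{dist}(u,\mathcal G))_+$. We have $2\nabla(\sqrt\varphi\,\vartheta)=\sqrt\varphi\,(2\nabla\vartheta-\vartheta u)$, and $\|\nabla\vartheta\|\le\mathbf 1_{\mathcal G^c}$ almost everywhere. Therefore
\[
\mathcal I_\varpi\preceq\frac{\{1+2\PP(\mathcal G^c)^{1/2}\}^2}{\PP(\mathcal G)}\,I=(1+o(1))I .
\]

We check that the prior is supported in $\Theta(\eta)$. Uniformly on its support, $\theta$, $b_u$, $H_u$ and $\gamma_u-\gamma_0$ tend to zero in norm. Write $\gamma_u=C_0^rh_u$. Since $\Pi h_0\to0$,
\[
\|h_u\|^2\le\|h_0\|^2+(1-\zeta/2)^2R_0^2+o(1),
\]
which is below $R^2$ by a fixed margin. The operators $C_u$ and $C_0$ preserve the span of $\phi_1,\dots,\phi_N$ and agree on its complement. Lemma \ref{known}b and \eqref{scales} give
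\[
\|C_u^{-r}C_0^r-I\|=O\big(\lambda_N^{-r}(\ell n^{-1/2})^{\bar r}\big)=o(1).
\]
Hence $\|C_u^{-r}\gamma_u\|\le R$, as required.

\emph{The information.} Given $O$, one observation is equivalent to the family $yY+\ip fX$, $(y,f)\in\HH_O$. Indexed by $F(y,f)\in\ran P_O$, this is a centred Gaussian family with covariance $I+P_OS_uP_O$. The perturbation acts on the fixed finite-dimensional space $P_O\ran\Pi_N$. The usual Gaussian formula therefore bounds the information in a direction $w$ by
\[
\tfrac12(1-\|S_u\|)^{-2}\|P_O(\partial_wS_u)P_O\|_2^2 .
\]
On the support of $\varpi$, we have $\|\sqrt n\,\partial_wS_u-\cL_NB^{1/2}w\|_2=o(1)\|w\|$ uniformly. Averaging over $O$, the information in the whole sample satisfies $\mathcal I(u)\preceq B^{1/2}JB^{1/2}+o(1)I$.

By Lemma \ref{known}c, the minimax risk is at least
\[
(1-o(1))\,n^{-1}\tr\big[C_0^{-1}B^{1/2}(I+B^{1/2}JB^{1/2})^{-1}B^{1/2}\big].
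\]
By \eqref{Japprox} and the resolvent identity, replacing $J$ with $\Gamma^{-1}$ changes this by at most $\zeta m/(n\lambda_m)\le c\zeta\omega_n^2$. By \eqref{ps1}, the resulting expression is $(1-o(1))\Phi(B)$. Let $n\to\infty$ and then $\zeta\downarrow0$. \qed

\noindent\textbf{Proof of Theorem \ref{t3}.} \emph{Conditions (B2) and (B3).} By (C3) and compactness of $[0,1]^2$, any two sets of sufficiently small diameter lie together in $O$ with positive probability. A fine partition of unity in $\mathcal D$ then satisfies (B2), by (C2).

Fix $O$. Choose $\chi,\chi'\in\mathcal D$ with values in $[0,1]$, such that $\chi$ vanishes outside $O$ and $\chi'$ vanishes on $O$. They can be taken arbitrarily close in $L^2$ to $\mathbf 1_O$ and $1-\mathbf 1_O$. We have $(I-Q_O)T_\chi=0$ and $T_{\chi'}Q_O=0$. By (C2), $(I-Q_O)\chi$ and $Q_O\chi'$ are compact. For bounded $g$, the sequence $g\phi_j$ is uniformly bounded and weakly null. Hence
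\begin{equation}\label{local}
\|Q_O(g\phi_j)-\mathbf 1_Og\phi_j\|\to0 ,
\end{equation}
and the same holds for $P_O$ by \eqref{PQ}. Now take $f=\lambda_j^{-1/2}\chi\phi_j$, so that $C_0^{1/2}f=T_\chi\phi_j$. For $j\le m$ this gives
\[
d_j(\zeta\lambda_m)\le c\|\chi-\mathbf 1_O\|^2+\zeta+o(1)\qquad(j\to\infty),
\]
which proves (B3).

\emph{The operator $\Gamma$.} Iterating \eqref{local} gives $\|W\phi_j-\mathbf 1_{O_1}\cdots\mathbf 1_{O_k}\phi_j\|\to0$. By independence,
\[
\E[\ip e{We}O_1(t)\cdots O_k(t)]=\ip e{A_t^ke}.
\]
So \eqref{word}, Lemma \ref{gls}a and polynomial approximation yield
\begin{equation}\label{symbol}
\|\Gamma\phi_j-\sigma_0^2v\phi_j\|\to0,\qquad\Gamma_{jj}:=\ip{\phi_j}{\Gamma\phi_j}\to\sigma_0^2\bar v .
\end{equation}
By (C2), $\|\{(C_0/\lambda_j)^{1/2}-I\}\chi\phi_j\|\to0$ for $\chi\in\mathcal D$. Let $\psi$ be continuous with compact support in $(0,\infty)$. For each $\zeta>0$ there is $c_\zeta$ with $|\psi(x)-\psi(y)|\le\zeta+c_\zeta|\sqrt{x/y}-1|$. Approximating $v$ in $L^2$ by members of $\mathcal D$, we obtain
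\begin{equation}\label{comm}
\sup_{\tau>0}\|\{\psi(C_0/\tau)-\psi(\lambda_j/\tau)\}\Gamma\phi_j\|\to0 .
\end{equation}

\emph{Evaluation of $\cR_n$.} Define $b_n$, a real number $k$, and $\tau$ by
\[
b_n=\frac{s\sigma_0^2\bar v}{(s+a+1)\kappa n},\qquad b_nk^{2s+a+1}=(2s+a+1)\kappa^{2r}R_0^2,\qquad\tau=\kappa k^{-a}.
\]
The claimed value is $b_nk^{a+1}/(a+1)$. Apply \eqref{ps2} with the diagonal filter $L_j=(1-(\tau/\lambda_j)^r)_+$. By \eqref{symbol} and Riemann sums,
\[
\cR_n\le\tau^{2r}R_0^2+\frac1n\sum_j\frac{L_j^2\Gamma_{jj}}{\lambda_j}
\sim\frac{b_nk^{a+1}}{2s+a+1}\Big(1+\frac{2s}{a+1}\Big)=\frac{b_nk^{a+1}}{a+1}.
\]

For the converse, take $\psi$ as above with $\psi^2(x)\le(x^r-1)_+$. Put $B=\psi(C_0/\tau)\Gamma\psi(C_0/\tau)$ and $\psi_j=\psi(\lambda_j/\tau)$. This matrix is feasible for large $n$, because
\[
\frac1n\tr(C_0^{-2r-1}B)\to R_0^2\,\frac{\int_0^1x^{2s+a}\psi^2(x^{-a})\,dx}{\int_0^1x^{2s+a}(x^{-s}-1)\,dx}<R_0^2 .
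\]
Only indices $j\asymp k$ contribute to $\Phi(B)$. Uniformly over them, \eqref{comm} gives $B\phi_j=\psi_j^2\Gamma\phi_j+o(1)$. Hence $(B+\Gamma)^{-1}\Gamma\phi_j=\phi_j/(1+\psi_j^2)+o(1)$, and $(B:\Gamma)_{jj}=\sigma_0^2\bar v\,\psi_j^2/(1+\psi_j^2)+o(1)$. It follows that
\[
\cR_n\ge\frac{\sigma_0^2\bar v\,k^{a+1}}{\kappa n}\Big\{\int_0^1x^a\frac{\psi^2(x^{-a})}{1+\psi^2(x^{-a})}\,dx+o(1)\Big\}.
\]
As $\psi^2\uparrow(x^r-1)_+$, the integral increases to $\int_0^1x^a(1-x^s)\,dx=s/\{(a+1)(s+a+1)\}$. This matches the upper bound.

\emph{Trigonometric bases.} Condition (C1) follows from the Riemann--Lebesgue lemma. In each of the three bases, multiplication by $\cos(k\pi t)$, for an integer $k\ge0$, has a symmetric matrix with at most two nonzero entries in each column. These entries are bounded and lie at positions $(i,j)$ with $|i-j|\le k$. Conjugation by $C_0^{1/2}$ multiplies them by $(\lambda_i/\lambda_j)^{1/2}$, which is at most $c(1+k)^{a/2}$ and tends to one as $j\to\infty$. So for $\chi=\cos(k\pi t)$, the operator $T_\chi-\chi$ is compact with norm at most $c(1+k)^{a/2}$. The cosine coefficients of a member of $\mathcal D$ decay faster than any power, and summing over $k$ gives (C2). \qed

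\end{document}
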